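# The High-Rate Reliability Function of Discrete Memoryless Channels with Noisy Feedback and Cost Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length coding over a discrete memoryless channel (DMC) whose transmitter observes a memoryless, possibly noisy, feedback signal. The input obeys the mean and variance cost constraints of Mahmood and Wagner, with a threshold low enough to reduce capacity. The *hidden dispersion* is the part of the channel dispersion that remains after conditioning on the feedback. When it is positive, we determine the reliability function in single-letter form on an interval of rates ending at capacity. It equals the sphere-packing exponent restricted to test channels that preserve the law of the feedback. Near capacity it is governed by the hidden dispersion, whereas the full dispersion applies under the almost-sure cost constraint or without feedback. For arbitrary memoryless feedback, we give bounds that meet, outside countably many rates, as the decoder's list size grows. We also find the exact second-order coding rate when the hidden dispersion is positive, the optimal input is unique and the capacity-cost function is differentiable at the threshold.

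## I. Introduction

Feedback leaves the capacity of a DMC unchanged, so its value must be measured by finer criteria. One is the second-order coding rate (SOCR), which describes the approach to capacity at a fixed error probability. Another is the reliability function, the best exponential decay of the error probability at a fixed rate.

Both depend on how the input cost is constrained. Write $c(X^n)=\frac1n\sum_k c(X_k)$. The almost-sure (a.s.) constraint is

$$c(X^n)\le\Gamma\quad\text{with probability one}. \tag{1}$$

Mahmood and Wagner [1], [2] proposed the mean and variance (m.v.) constraints

$$\mathbb E[c(X^n)]\le\Gamma,\qquad \operatorname{Var}(c(X^n))\le V/n. \tag{2}$$

For DMCs with a unique optimal input and positive dispersion, they showed that noiseless feedback improves the SOCR under (2) but not under (1). This leaves two questions. How much of the channel's randomness can cost variability remove? And does the benefit survive noise in the feedback link?

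We answer both for finite alphabets and any threshold $\Gamma$ that reduces capacity. Each channel use produces an output $Y$ for the receiver and a signal $Z$ for the transmitter, with an arbitrary joint law given the input. This covers noisy, erased and quantized output feedback, as well as delayed observations of an i.i.d. channel state.

Let $C$ be the capacity at cost $\Gamma$, $V(\Gamma)$ the dispersion, and $V_h\le V(\Gamma)$ the hidden dispersion. If $V_h>0$, our main result (Theorem 1) states that on an interval $R_{\rm cr}<R<C$ the reliability function under (2) is

$$\sup_{P:\,c(P)\le\Gamma}\ \min\big\{D(U\|W|P):\ I(P,U_Y)\le R,\ \ U_Z=W_Z\big\}. \tag{3}$$

Here $W$ is the true channel from $X$ to $(Y,Z)$, and $U$ is a test channel. Without the condition $U_Z=W_Z$, this is the classical sphere-packing exponent. Thus, at high rates, only the channel deviations that the transmitter cannot detect limit reliability.

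The code uses a fixed composition while the feedback looks typical. Once the feedback looks atypical, it switches to a composition that ignores the cost. The switch is exponentially rare, and the receiver need not know whether it occurred. Noise in the feedback therefore causes no loss of coordination.

To summarize, when $V_h>0$ the optimal exponent behaves as follows as $R\uparrow C$ (Theorems 1 and 3).

| | Without feedback | With feedback $Z$ |
|---|---|---|
| Constraint (1) | $(C-R)^2/(2V(\Gamma))$ | $(C-R)^2/(2V(\Gamma))$ |
| Constraints (2) | $(C-R)^2/(2V(\Gamma))$ | $(C-R)^2/(2V_h)$ |

Theorem 2 gives bounds at all rates. They are tight in the limit of large lists, outside countably many rates. Theorem 4 gives the SOCR when $V_h>0$, the optimal input is unique and $C(\cdot)$ is differentiable at $\Gamma$. We do not determine the reliability function for ordinary decoding below $R_{\rm cr}$, or when $V_h=0$.

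### A. Related Work

For noiseless feedback without cost, Haroutunian [5] gave an upper bound on the exponent. Nakiboğlu [6], completing an argument of Augustin, proved the sphere-packing bound. Hence no feedback improves the exponent of an unconstrained DMC above its critical rate. A recent preprint [8] gives a limiting formula for the reliability function with noiseless feedback. Variable-length codes with noiseless feedback and cost constraints are treated in [16]. Second-order gains from noiseless feedback were found in [3] and extended to cost constraints in [1], [2].

For noisy feedback, Kim, Lapidoth and Weissman [9]–[11] bounded exponents of the Gaussian channel under an expected power constraint. Burnashev and Yamamoto [12], [13] and Xiang and Kim [14] obtained gains at zero or low rates. Ben-Yishai and Shayevitz [15] obtained gains with a coded Gaussian feedback link. We know of no earlier publication that determines the reliability function of a DMC at positive rates where noisy feedback changes it.

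| Work | Channel | Feedback | Cost | Result |
|---|---|---|---|---|
| [6] | DMC | noiseless | none | sphere-packing bound |
| [9], [10] | Gaussian | noisy | expected | exponent bounds |
| [12]–[14] | binary, Gaussian | noisy | none, a.s. | low-rate gains |
| [1], [2] | DMC | none, noiseless | a.s., m.v. | SOCR hierarchy |
| This paper | DMC with $V_h>0$ | noisy | m.v. | exact high-rate exponent |

Two of our ideas come from [9]–[11]: a converse can change the noise law while preserving what the transmitter sees, and a rare feedback event can trigger an expensive transmission. Those retransmissions use exponentially large power, which a finite alphabet does not offer. Here recovery takes a positive fraction of the block, and Theorem 2 accounts for that time. Our converse also uses the subblock idea of Augustin and Nakiboğlu [6]; see also [7]. The decoder is a blockwise form of the maximum mutual information decoder [4].

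## II. Preliminaries

Let $\mathcal A,\mathcal B,\mathcal Z$ be finite sets and $W(y,z|x)$ a DMC from $\mathcal A$ to $\mathcal B\times\mathcal Z$. Subscripts $Y$ and $Z$ denote marginals. Noiseless feedback is the case $Z=Y$, and no feedback is the case of constant $Z$. Logarithms are natural and distances between distributions are $\ell^1$ distances. We write $P\times W$ for a joint law and $\hat I$ for the mutual information of a joint type. Put $a=\log|\mathcal A|$.

For a cost function $c:\mathcal A\to[0,c_{\max}]$, let $c(P)=\sum_xP(x)c(x)$ and

$$C(\Gamma)=\max_{c(P)\le\Gamma}I(P,W_Y).$$

Let $\Gamma_0=\min_xc(x)$, and let $\Gamma^*$ be the least cost at which the unconstrained capacity is attained. As in [1], **we fix $\Gamma\in(\Gamma_0,\Gamma^*)$ throughout**. We write $C=C(\Gamma)$.

Let $\Pi^*$ be the set of maximizing inputs and $Q^*$ their common output distribution. After deleting unreachable outputs, $Q^*>0$. Let $i(x,y)=\log(W_Y(y|x)/Q^*(y))$, and let $\lambda>0$ be a supergradient of $C(\cdot)$ at $\Gamma$. The Kuhn–Tucker conditions give

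$$\mathbb E[i(x,Y)\mid X=x]\le C+\lambda(c(x)-\Gamma)\qquad\text{for all }x. \tag{4}$$

**Definition 1.** For $(Y,Z)\sim W(\cdot|x)$, put

$$\nu_x=\operatorname{Var}(i(x,Y)),\qquad h_x=\mathbb E\big[\operatorname{Var}(i(x,Y)\mid Z)\big].$$

Let $\nu(P)$ and $h(P)$ be their averages under $P$. The *dispersion* and the *hidden dispersion* are

$$V(\Gamma)=\min_{P\in\Pi^*}\nu(P),\qquad V_h=\min_{P\in\Pi^*}h(P).$$

For example, $V_h>0$ whenever $V(\Gamma)>0$ and $Z$ is obtained from $Y$ through a channel with positive transition probabilities.

**Definition 2.** An $(n,R)$ code with list size $L$ has a message $M$ uniform on a set $\mathcal M$ of size $\lceil e^{nR}\rceil$, and independent common randomness $\Theta$. Its inputs are $X_k=f_k(\Theta,M,Z^{k-1})$. The decoder maps $(\Theta,Y^n)$ to at most $L$ messages, and errs if $M$ is not among them. Ordinary decoding is $L=1$.

Let $\underline E_L(R)$ and $\overline E_L(R)$ be the lower and upper limits of $-\frac1n\log P_e$, where $P_e$ is the infimum of the error probability over codes satisfying (2). We allow $V=\infty$, which leaves only the mean constraint. If the limits agree for $L=1$, their value is $E_{\rm m.v.,fb}(R)$. Define $\underline E_{\rm a.s.,fb}$ and $\overline E_{\rm a.s.,fb}$ likewise under (1), with $L=1$.

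Let $M^*(n,\epsilon)$ be the largest message count attainable under (2) with $L=1$ and error probability at most $\epsilon$. The SOCR is

$$r_{\rm m.v.,fb}(\epsilon)=\liminf_{n\to\infty}\frac{\log M^*(n,\epsilon)-nC}{\sqrt n}.$$

We write $r_{\rm m.v.}(\epsilon)$ for its value without feedback.

### A. Exponent functions

Let $\mathcal U$ be the set of channels $U(y,z|x)$ that vanish wherever $W$ does. Let $\mathcal U_h=\{U\in\mathcal U:U_Z=W_Z\}$. Both sets are compact and convex. Define

$$G(\rho,P)=\min_{U\in\mathcal U}\big[D(U\|W|P)+\rho I(P,U_Y)\big],\qquad \rho\ge0,$$

and define $G_h(\rho,P)$ by minimizing over $\mathcal U_h$ instead. Put

$$E_0(\rho)=\max_PG(\rho,P),\qquad E_h(\rho)=\max_{c(P)\le\Gamma}G_h(\rho,P).$$

Thus $E_0$ is Gallager's function for $W_Y$ *without* a cost constraint.

The functions $G$ and $G_h$ are continuous, and concave in $P$. Each of the four functions, divided by $\rho$, is nonincreasing in $\rho$. Also,

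$$0\le G(\rho,P)\le G_h(\rho,P)\le\rho I(P,W_Y)\le\rho a. \tag{5}$$

### B. Two coding bounds

The first bound combines a change of measure with the hypothesis-testing converse of [17]. Fix a code and split time into fixed consecutive segments. Given $\Theta$, $M$ and all earlier outputs, the outputs $(\mathbf Y_b,\mathbf Z_b)$ of segment $b$ have some law $W_b$. Obtain a new measure $\tilde{\mathbb P}$ by drawing them instead from a law $\mu_b\ll W_b$, which may depend on the same variables. For a positive distribution $q$ on $\mathcal B^n$, put

$$A_n=\sum_b\log\frac{\mu_b(\mathbf Y_b,\mathbf Z_b)}{W_b(\mathbf Y_b,\mathbf Z_b)},\qquad B_n=\sum_b\log\mu_{b,Y}(\mathbf Y_b)-\log q(Y^n).$$

**Lemma 1.** For all real $\alpha,\beta$, the error probability of the code is at least

$$e^{-\alpha}\Big[\tilde{\mathbb P}(A_n\le\alpha,\ B_n\le\beta)-Le^\beta/|\mathcal M|\Big].$$

Let $\bar q_m$ be the average of the product laws $q^m$ over all $m$-types $q$ on $\mathcal B$. The type of a sequence maximizes its likelihood, so

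$$\bar q_m\ge(m+1)^{-|\mathcal B|}q^m\qquad\text{for every distribution }q. \tag{6}$$

Taking $q$ to be $Q^*$ or the type of $y^n$ gives

$$\log\frac{\prod_kW_Y(y_k|x_k)}{\bar q_n(y^n)}\le\min\Big\{\sum_ki(x_k,y_k),\ n\hat I(x^n;y^n)\Big\}+|\mathcal B|\log(n+1). \tag{7}$$

For the second bound, split time into $K$ blocks of lengths $n_1,\dots,n_K$. A *type controller* selects an input type before each block, as a possibly randomized function of the earlier inputs and feedback. The block input is then uniform on that type class. Let $\hat I_k$ be the empirical mutual information between the inputs and the receiver's outputs in block $k$, and let $J=\sum_kn_k\hat I_k$.

**Lemma 2.** For every type controller, $\mathcal M$ and $L$, there is a random code that induces the same law of $(X^n,Y^n,Z^n)$ and has error probability at most

$$\mathbb E\min\big\{1,(\kappa_n|\mathcal M|e^{-J})^L\big\},\qquad \kappa_n=(n+1)^{K|\mathcal A|(|\mathcal B|+1)}.$$

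Lemmas 1 and 2 are proved in Appendix A.

## III. Main Results

### A. The reliability function at high rates

Define the *hidden sphere-packing exponent*

$$E_{\rm hsp}(R)=\sup_{\rho\ge0}\,[E_h(\rho)-\rho R]. \tag{8}$$

By the minimax theorem, this equals (3), with an empty minimum read as $\infty$.

Let $\rho_1$ be the largest number in $[0,1]$ such that $E_h\le E_0$ on $[0,\rho_1]$. Let $R_{\rm cr}$ be the infimum of the rates $R\ge0$ for which the supremum in (8) is attained in $[0,\rho_1]$. Without feedback, $\rho_1=1$ and $R_{\rm cr}$ is the classical critical rate.

**Theorem 1.** Let $V\in(0,\infty]$. If $V_h>0$, then $R_{\rm cr}<C$ and

$$E_{\rm m.v.,fb}(R)=E_{\rm hsp}(R)\qquad\text{for all }R\in(R_{\rm cr},C).$$

In this case,

$$\lim_{R\uparrow C}\frac{E_{\rm m.v.,fb}(R)}{(C-R)^2}=\frac1{2V_h}. \tag{9}$$

If $V_h=0$, then $\underline E_1(R)\ge\rho_1(C-R)$ for $0<R<C$, and $\rho_1>0$.

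*Proof:* See Section IV.

**Example.** Take a binary symmetric channel with crossover probability $p\in(0,\frac12)$ and cost $c(x)=x$. Feed its output back through an independent binary symmetric channel with crossover probability $\theta\in(0,\frac12)$. Let $N$ and $N'$ be the two noise bits. Given $x$, the information density is affine in $N$, and the transmitter learns $N\oplus N'$. Hence

$$\frac{V_h}{V(\Gamma)}=\frac{\mathbb E\operatorname{Var}(N\mid N\oplus N')}{\operatorname{Var}N}=\frac{\theta(1-\theta)}{\bar p(1-\bar p)}<1,\qquad \bar p=p(1-\theta)+(1-p)\theta.$$

Every such feedback link therefore improves the exponent near capacity. For the parameters $p=0.3$ and $\Gamma=0.2$ used in [1], the limiting improvement factor is about $2.5$ when $\theta=0.1$, and about $21$ when $\theta=0.01$.

### B. Bounds at all rates

At lower rates, switching to an unconstrained input may not repair a visible deviation. The time at which the deviation begins then matters.

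A *schedule* is a map $u\mapsto P_u$ on $[0,1]$ that is constant on each of $K$ equal intervals, for some $K$, and satisfies $\int_0^1c(P_u)\,du\le\Gamma$. For a schedule, put

$$\Psi(t,\rho)=\int_0^tG_h(\rho,P_u)\,du+(1-t)E_0(\rho).$$

Define

$$F_L(R)=\sup_{\text{schedules}}\ \inf_{0\le t\le1}\ \sup_{0\le\rho\le L}\big[\Psi(t,\rho)-\rho R\big]. \tag{10}$$

Define $F_\infty$ by allowing every $\rho\ge0$. It is a nonincreasing function with values in $[0,\infty]$.

**Theorem 2.** For every $W$, $V\in(0,\infty]$, $R>0$ and integer $L\ge1$,

$$F_L(R)\le\underline E_L(R)\le\overline E_L(R)\le\lim_{R'\uparrow R}F_\infty(R').$$

At every continuity point $R$ of $F_\infty$, both exponents converge to $F_\infty(R)$ as $L\to\infty$.

*Proof:* See Section V.

**Remark 1.** The codes in the proof are deterministic. Their cost equals a constant below $\Gamma$ except with exponentially small probability. The converse uses only $\mathbb P(c(X^n)\le\Gamma+o(1))\ge e^{-o(n)}$. Theorems 1 and 2 therefore also hold under the constraint $\mathbb P(c(X^n)>\Gamma)\le\beta$, for any fixed $\beta\in(0,1)$. This is the ergodicity requirement of [1] with no tolerance above the threshold.

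### C. The almost-sure constraint

**Theorem 3.** Suppose $V(\Gamma)>0$. For every feedback signal $Z$, including $Z=Y$,

$$\lim_{R\uparrow C}\frac{\underline E_{\rm a.s.,fb}(R)}{(C-R)^2}=\lim_{R\uparrow C}\frac{\overline E_{\rm a.s.,fb}(R)}{(C-R)^2}=\frac1{2V(\Gamma)}.$$

*Proof:* See Section VI.

This is the counterpart of [1, Theorem 2] for exponents. If $V_h<V(\Gamma)$, then near capacity noisy feedback under (2) strictly outperforms noiseless feedback under (1).

### D. The second-order coding rate

Put $V_s=V(\Gamma)-V_h$. For $V_h>0$, define

$$\mathcal K_W(r)=\min\ \mathbb E\,\Phi\!\left(\frac{r-\xi-\lambda S}{\sqrt{V_h}}\right), \tag{11}$$

where $\Phi$ is the standard normal distribution function. The minimum is over all joint laws of $(\xi,S)$ with $\xi\sim\mathcal N(0,V_s)$, $\mathbb ES=0$ and $\operatorname{Var}S\le V$.

**Theorem 4.** Suppose that $|\Pi^*|=1$, $C(\cdot)$ is differentiable at $\Gamma$, $V_h>0$ and $0<V<\infty$. For $L=1$, the optimal error probability under (2) at rate $C+r/\sqrt n$ converges to $\mathcal K_W(r)$. For each $\epsilon\in(0,1)$, the SOCR $r_{\rm m.v.,fb}(\epsilon)$ is the unique solution of $\mathcal K_W(r)=\epsilon$. Moreover,

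$$r_{\rm m.v.,fb}(\epsilon)>r_{\rm m.v.}(\epsilon)\quad\text{if and only if}\quad V_h<V(\Gamma).$$

*Proof:* See Section VII.

For constant $Z$, formula (11) reduces to the non-feedback result of [2].

## IV. Proof of Theorem 1

We use Theorem 2 and the following expansion, which is proved in Appendix B.

**Lemma 3.** As $\rho\downarrow0$, $E_h(\rho)=\rho C-\frac12\rho^2V_h+o(\rho^2)$. If $V_h=0$, then $E_h(\rho)=\rho C$ for all $\rho\ge0$.

By compactness, $G(\rho,P)/\rho\to I(P,W_Y)$ as $\rho\downarrow0$. Hence $E_0(\rho)/\rho$ tends to the unconstrained capacity, which exceeds $C$ because $\Gamma<\Gamma^*$. Since $E_h(\rho)\le\rho C$, we get $\rho_1>0$.

Fix $\rho\le\rho_1$ and use the constant schedule whose value attains $E_h(\rho)$. Then $\Psi(t,\rho)\ge E_h(\rho)$ for every $t$. Theorem 2 gives

$$\underline E_1(R)\ge\max_{0\le\rho\le\rho_1}[E_h(\rho)-\rho R]. \tag{12}$$

With Lemma 3, this proves the claim for $V_h=0$.

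For any schedule, concavity gives $\Psi(1,\rho)\le E_h(\rho)$. Thus $F_\infty\le E_{\rm hsp}$.

If the supremum in (8) is attained in $[0,\rho_1]$ at one rate, the same holds at every larger rate. On $(R_{\rm cr},\infty)$, therefore, $E_{\rm hsp}$ equals the right side of (12) and is continuous. The two bounds of Theorem 2 coincide there.

Now let $V_h>0$. Lemma 3 and monotonicity give $E_h(\rho')/\rho'<C$ for every $\rho'>0$. If $R\ge E_h(\rho')/\rho'$, then every $\rho\ge\rho'$ gives a nonpositive value in (8). Taking $\rho'=\rho_1$ shows that

$$R_{\rm cr}\le E_h(\rho_1)/\rho_1<C.$$

Taking $\rho'$ arbitrarily small shows that only small values of $\rho$ matter as $R\uparrow C$. By Lemma 3, the objective in (8) is then $\rho(C-R)-\frac12\rho^2(V_h+o(1))$. Maximizing proves (9). ∎

## V. Proof of Theorem 2

### A. Achievability

Fix $\delta>0$. Choose a schedule with values $P_1,\dots,P_K$ whose objective in (10) exceeds $F_L(R)-\delta$. By mixing in a little of the cheapest letter and using continuity, we may assume its cost is strictly below $\Gamma$. By subdividing, we may assume $La/K\le\delta$.

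For $j=0,\dots,K$, choose $\rho_j\in[0,L]$ such that

$$\Psi(j/K,\rho_j)-\rho_jR\ge F_L(R)-\delta. \tag{13}$$

Let $\bar P_j$ attain $E_0(\rho_j)$.

There is an $\eta>0$ such that, for all $j,k$, all $P$ and all $U\in\mathcal U$,

$$\|P\times U_Z-P_k\times W_Z\|\le\eta\ \Longrightarrow\ D(U\|W|P)+\rho_jI(P,U_Y)\ge G_h(\rho_j,P_k)-\delta. \tag{14}$$

This follows by compactness. Indeed, at $\eta=0$ we have $P=P_k$, and $U$ agrees with a member of $\mathcal U_h$ on the support of $P_k$.

**The controller.** Use $K$ blocks of lengths $n/K+O(1)$, and round all input distributions to types. Call block $k$ *good* if its input-feedback joint type is within $\eta$ of $P_k\times W_Z$. Use $P_k$ in block $k$ as long as all earlier blocks were good. If the first bad block is block $j+1$, use $\bar P_j$ in every later block. Let $T\in\{0,\dots,K\}$ be the number of initial good blocks.

**Error probability.** Since $\min\{1,u^L\}\le u^\rho$ for $0\le\rho\le L$, Lemma 2 bounds the error probability by

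$$\sum_{j=0}^K(\kappa_n|\mathcal M|)^{\rho_j}\,\mathbb E\big[e^{-\rho_jJ}\mathbf 1\{T=j\}\big]. \tag{15}$$

Given the past, a block of length $m$ and input type $P$ has conditional output type $U$ with probability at most $e^{-mD(U\|W|P)}$. There are polynomially many types, so

$$\mathbb E\big[e^{-\rho m\hat I}\mid\text{past}\big]\le e^{-mG(\rho,P)+O(\log m)}. \tag{16}$$

If we also insert the indicator that block $k$ is good, then (14) lets us replace $G(\rho_j,P)$ by $G_h(\rho_j,P_k)-\delta$.

In the $j$th term of (15), condition successively, starting from the last block. Use (16) for the blocks after $j+1$. Bound the factor from block $j+1$, if there is one, by one. Use the improved bound for the first $j$ blocks. The exponent of this term is then at least

$$\Psi(j/K,\rho_j)-\rho_jR-\delta-E_0(\rho_j)/K\ge F_L(R)-3\delta,$$

by (5) and (13).

**Cost.** Hoeffding's inequality gives $\mathbb P(T<K)\le e^{-\gamma n}$ for some $\gamma>0$ and all large $n$. By Markov's inequality, some fixed codebook has both its error probability and its probability of $\{T<K\}$ at most three times their averages.

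On $\{T=K\}$, the cost $c(X^n)$ equals a constant that is bounded away from $\Gamma$ from below. So the mean constraint holds for large $n$, and

$$\operatorname{Var}(c(X^n))\le3c_{\max}^2e^{-\gamma n}\le V/n.$$

Letting $\delta\downarrow0$ proves $\underline E_L(R)\ge F_L(R)$.

### B. Converse

Fix $R'<R$ with $F:=F_\infty(R')<\infty$. Choose $\delta>0$ with $R'+4\delta<R$. Choose integers $K$ and $\ell$ such that

$$a/K\le\delta,\qquad|\mathcal B|\log(\ell+1)\le\ell\delta.$$

Take admissible codes along any sequence of blocklengths tending to infinity. It suffices to find a subsequence on which the error probability is at least $e^{-n(F+2\delta)-o(n)}$.

Markov's inequality gives $\mathbb P(c(X^n)\le\Gamma+1/n)\ge1/(n\Gamma+1)$. We use only

$$\mathbb P(c(X^n)\le\Gamma+o(1))\ge e^{-o(n)},\qquad\log|\mathcal M|\ge nR-o(n). \tag{17}$$

Both properties survive appending a bounded number of dummy letters. We may therefore assume that $K\ell$ divides $n$.

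**Step 1: extract a schedule.** Split the input into $K$ equal blocks. There are polynomially many tuples of block types. By (17), some tuple $(P_1^{(n)},\dots,P_K^{(n)})$ has average cost at most $\Gamma+o(1)$ and probability $e^{-o(n)}$. Along a subsequence it converges to a schedule $(P_1,\dots,P_K)$.

By (10), some $t'$ satisfies $\Psi(t',\rho)\le F+\delta+\rho R'$ for all $\rho\ge0$. By (5), $\Psi$ is $\rho a$-Lipschitz in its first argument. Hence there is a $t=j/K$, with $0\le j<K$, such that

$$\Psi(t,\rho)\le F+\delta+\rho(R'+\delta)\qquad\text{for all }\rho\ge0. \tag{18}$$

**Step 2: choose a response to each short strategy.** A *strategy* $\sigma$ specifies $\ell$ inputs, the $k$th as a function of the $k-1$ feedback symbols received since the strategy began. There are finitely many strategies. Let $\sigma\circ U$ be the law on $(\mathcal B\times\mathcal Z)^\ell$ obtained by running $\sigma$ over a channel $U$.

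For $\mathbf U=(U_1,\dots,U_j)\in\mathcal U_h^j$ and a law $\mu\ll\sigma\circ W$, define

$$d_\sigma(\mathbf U,\mu)=\frac1K\sum_{k\le j}D(U_k\|W|P_k)+\frac{1-t}{\ell}D(\mu\|\sigma\circ W),$$

$$\iota_\sigma(\mathbf U,\mu)=\frac1K\sum_{k\le j}I(P_k,U_{k,Y})+\frac{1-t}{\ell}D(\mu_Y\|\bar q_\ell).$$

Both are continuous convex functions on a compact convex set. We claim that some pair $(\mathbf U_\sigma,\mu_\sigma)$ satisfies

$$d_\sigma\le F+\delta,\qquad\iota_\sigma\le R'+2\delta. \tag{19}$$

Fix $\rho>0$. The concave-convex function $D(U\|W|P)+\rho I(P,U_Y)$, with $P$ unconstrained and $U\in\mathcal U$, has a saddle point $(P^\rho,U^\rho)$ of value $E_0(\rho)$. Let $q_\rho$ be the $Y$-marginal of $P^\rho\times U^\rho$. Differentiating from $P^\rho$ toward the point mass at $x$ gives

$$D(U^\rho(\cdot|x)\|W(\cdot|x))+\rho D(U^\rho_Y(\cdot|x)\|q_\rho)\le E_0(\rho)\qquad\text{for every }x. \tag{20}$$

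Take $\mu=\sigma\circ U^\rho$. The chain rule, convexity of divergence and (6) give

$$D(\mu\|\sigma\circ W)=\sum_{k=1}^\ell\mathbb E_\mu D(U^\rho(\cdot|X_k)\|W(\cdot|X_k)),$$

$$D(\mu_Y\|\bar q_\ell)\le\sum_{k=1}^\ell\mathbb E_\mu D(U^\rho_Y(\cdot|X_k)\|q_\rho)+\ell\delta.$$

Let each $U_k$ attain $G_h(\rho,P_k)$. By (20) and (18),

$$\min_{\mathbf U,\mu}\,[d_\sigma+\rho\iota_\sigma]\le\Psi(t,\rho)+\rho\delta\le F+\delta+\rho(R'+2\delta).$$

This also holds at $\rho=0$, by taking the true channel throughout. The minimax theorem now gives a pair for which

$$\sup_{\rho\ge0}\big[d_\sigma+\rho(\iota_\sigma-R'-2\delta)\big]\le F+\delta.$$

This is (19).

**Step 3: choose the early test channels last.** For $\mathbf U\in\mathcal U_h^j$, define a measure $\tilde{\mathbb P}_{\mathbf U}$ as follows. In block $k\le j$, use the memoryless channel $U_k$. Split the remaining $(1-t)n$ letters into segments of length $\ell$. In each segment, $\Theta$, $M$ and the earlier feedback determine the encoder's strategy $\sigma$. Draw the outputs of that segment from $\mu_\sigma$.

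The encoder observes only $Z$, and $U_{k,Z}=W_Z$. Therefore **the law of $(\Theta,M,Z^n)$ under $\tilde{\mathbb P}_{\mathbf U}$ does not depend on $\mathbf U$**. Up to time $tn$, it is also the true law.

The empirical distribution of the strategies used has polynomially many possible values. So there is a value $\pi_n$ for which the event

$$\mathcal E_n=\{\text{block }k\text{ has type }P_k^{(n)}\text{ for all }k\le j,\text{ and the strategies have empirical distribution }\pi_n\}$$

has probability $e^{-o(n)}$ under every $\tilde{\mathbb P}_{\mathbf U}$.

Pass to a subsequence with $\pi_n\to\pi$, and fix $\mathbf U=\sum_\sigma\pi(\sigma)\mathbf U_\sigma$. Averaging (19) and using convexity gives

$$\frac1K\sum_{k\le j}D(U_k\|W|P_k)+\frac{1-t}\ell\sum_\sigma\pi(\sigma)D(\mu_\sigma\|\sigma\circ W)\le F+\delta, \tag{21}$$

$$\frac1K\sum_{k\le j}I(P_k,U_{k,Y})+\frac{1-t}\ell\sum_\sigma\pi(\sigma)D(\mu_{\sigma,Y}\|\bar q_\ell)\le R'+2\delta. \tag{22}$$

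**Step 4: change measure.** For $k\le j$, let $q_k$ be the mixture of the output law $P_kU_{k,Y}$, with weight $e^{-\delta}$, and the uniform law. Then $q_k>0$ and

$$D(U_{k,Y}\|q_k|P_k)\le I(P_k,U_{k,Y})+\delta.$$

Apply Lemma 1 to $\tilde{\mathbb P}_{\mathbf U}$, treating each of the first $tn$ letters as its own segment. Let $q$ be the product of $q_k$ for each letter of block $k\le j$ and $\bar q_\ell$ for each later segment.

Both $A_n$ and $B_n$ are sums of at most $n$ terms, bounded almost surely by a constant independent of $n$. On $\mathcal E_n$, (21) and (22) bound the sums of their conditional means by

$$n(F+\delta+o(1))\qquad\text{and}\qquad n(R'+3\delta+o(1)),$$

respectively. By Azuma's inequality, each sum exceeds the sum of its conditional means by $n\delta/2$ with exponentially small probability. That is negligible compared with the probability of $\mathcal E_n$. Hence

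$$\tilde{\mathbb P}_{\mathbf U}\big(A_n\le n(F+2\delta),\ B_n\le n(R'+4\delta)\big)\ge e^{-o(n)}.$$

The term $Le^{n(R'+4\delta)}/|\mathcal M|$ is exponentially small. Lemma 1 gives an error probability of at least $e^{-n(F+2\delta)-o(n)}$. Letting $\delta\downarrow0$ and then $R'\uparrow R$ proves the upper bound.

### C. Large lists

Fix $\delta>0$, a schedule and $t$. Suppose some $\rho>L$ has $\Psi(t,\rho)>\rho(R+\delta)$. Since $\Psi(t,\rho)/\rho$ is nonincreasing, $\Psi(t,L)-LR>L\delta$. If there is no such $\rho$, the supremum over $\rho$ at rate $R+\delta$ can be restricted to $[0,L]$. It follows that

$$F_L(R)\ge\min\{F_\infty(R+\delta),\ L\delta\}.$$

Let $L\to\infty$ and then $\delta\downarrow0$. ∎

## VI. Proof of Theorem 3

For achievability, discard the feedback, so that $G_h=G$ and $V_h=V(\Gamma)$. Use Lemma 2 with one block and a fixed type of cost at most $\Gamma$. By (16), the exponent $E_h(\rho)-\rho R$ is achievable for every $\rho\le1$. The choice $\rho=(C-R)/V(\Gamma)$ and Lemma 3 give the lower bound.

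For the converse, fix $v\in(0,V(\Gamma))$. By compactness, there is a $\gamma>0$ such that

$$c(P)\le\Gamma,\quad\nu(P)\le v\quad\Longrightarrow\quad I(P,W_Y)\le C-2\gamma. \tag{23}$$

For small $s>0$, let $U_s(y,z|x)\propto W(y,z|x)e^{-si(x,y)}$. Taylor expansion gives

$$D(U_s(\cdot|x)\|W(\cdot|x))=\tfrac12s^2\nu_x+O(s^3),$$

$$\mathbb E_{U_s}i(x,Y)=\mathbb E_Wi(x,Y)-s\nu_x+O(s^2).$$

Define $\tilde{\mathbb P}$ by using $U_s$ at time $k$ if $\sum_{l<k}\nu_{X_l}<nv$, and $W$ otherwise. Apply Lemma 1 with one-letter segments and $q=\bar q_n$. The tilt depends only on $(x,y)$, so $B_n-A_n$ is the left side of (7).

For fixed $s$, the following estimates hold with $\tilde{\mathbb P}$-probability tending to one, by Azuma's inequality. First,

$$A_n\le n\big(\tfrac12s^2v+O(s^3)\big).$$

Next, let $\hat P$ be the input type. It satisfies $c(\hat P)\le\Gamma$ by (1). There are two cases.

- If $\nu(\hat P)\ge v$, the values $\nu_{X_k}$ at the tilted times sum to at least $nv$. By (4), $\sum_ki(X_k,Y_k)\le n(C-sv+O(s^2))$.
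- If $\nu(\hat P)<v$, we use that the joint type of $(X^n,Y^n)$ is within $O(s)$ of $\hat P\times W_Y$. By (23) and uniform continuity, $\hat I(X^n;Y^n)\le C-\gamma$ for small $s$.

In both cases, (7) gives $B_n\le n(C-sv+O(s^2))$.

Fix $\delta>0$ and put $s=(1+\delta)(C-R)/v$. For $R$ close to $C$, we have $C-sv+O(s^2)<R$. Lemma 1 then gives

$$\overline E_{\rm a.s.,fb}(R)\le\frac{(1+\delta)^2(C-R)^2}{2v}+O((C-R)^3).$$

Divide by $(C-R)^2$ and let $R\uparrow C$. Then let $\delta\downarrow0$ and $v\uparrow V(\Gamma)$. ∎

## VII. Proof of Theorem 4

The feasible laws in (11) have uniformly bounded second moments and form a weakly compact set. So the minimum is attained. It follows that $\mathcal K_W$ is Lipschitz and strictly increasing, with limits $0$ and $1$.

Let $P^*$ be the unique optimal input. Put $m(x,z)=\mathbb E[i(x,Y)\mid X=x,Z=z]$ and $m(x)=\mathbb E[i(x,Y)\mid X=x]$. Decompose

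$$i(X_k,Y_k)=m(X_k)+\xi_k+\zeta_k,$$

where

$$\xi_k=m(X_k,Z_k)-m(X_k),\qquad\zeta_k=i(X_k,Y_k)-m(X_k,Z_k).$$

Given $(\Theta,M,Z^n)$, the outputs $Y_k$ are independent, with laws $W(\cdot|X_k,Z_k)$. The Berry–Esseen theorem therefore gives the following fact.

**(BE)** On any event where the joint type of $(X^n,Z^n)$ is within $o(1)$ of $P^*\times W_Z$, the conditional distribution function of $n^{-1/2}\sum_k\zeta_k$ converges uniformly to that of $\mathcal N(0,V_h)$.

### A. Converse

Take codes with $\log|\mathcal M|\ge nC+r\sqrt n$, and put $\beta_n=nC+r\sqrt n-\log n$. Lemma 1, with one-letter segments, the true channel and $q=\bar q_n$, gives

$$P_e\ge\mathbb P(B_n\le\beta_n)-1/n.$$

Let $\hat P$ be the input type. With probability tending to one, $c(\hat P)\le\Gamma+n^{-1/3}$ and the joint type of $(X^n,Y^n,Z^n)$ is within $n^{-1/3}$ of $\hat P\times W$. These follow from the inequalities of Chebyshev and Azuma.

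If in addition $\hat P$ is a fixed distance from $P^*$, then uniqueness of $P^*$ keeps $\hat I(X^n;Y^n)$ a fixed amount below $C$. In that case (7) gives $B_n\le\beta_n$ for large $n$. By a diagonal argument, there is a sequence $\gamma_n\to0$ such that

$$\mathbb P(\mathcal G_n^c,\ B_n>\beta_n)\to0,$$

where $\mathcal G_n$ is the event that the joint type of $(X^n,Z^n)$ is within $\gamma_n$ of $P^*\times W_Z$.

Put $S_n=\sqrt n\,(c(X^n)-\mathbb Ec(X^n))$ and $\Xi_n=n^{-1/2}\sum_k\xi_k$. By (2) and (4), $\sum_km(X_k)\le nC+\lambda\sqrt nS_n$. Then (7) and (BE) give

$$P_e\ge\mathbb P(\mathcal G_n^c)+\mathbb E\left[\mathbf 1_{\mathcal G_n}\Phi\!\left(\frac{r-\Xi_n-\lambda S_n}{\sqrt{V_h}}\right)\right]-o(1). \tag{24}$$

The $\xi_k$ are bounded martingale differences with conditional variances $\nu_{X_k}-h_{X_k}$. Continue the martingale after time $n$ with independent fair signs. Stop it when its predictable variance first reaches $nV_s$, and let $\Xi_n'$ be the stopped value divided by $\sqrt n$.

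The normalized increments tend uniformly to zero, and the normalized predictable variance tends to $V_s$. Under these two conditions, the martingale central limit theorem [18, Ch. 3] gives $\Xi_n'\Rightarrow\mathcal N(0,V_s)$.

On $\mathcal G_n$, the predictable variance at time $n$ differs from $nV_s$ by less than $n\epsilon_n$, for a deterministic sequence $\epsilon_n\to0$. Apply Doob's inequality between the first times at which it reaches $n(V_s-\epsilon_n)$ and $n(V_s+\epsilon_n)$. This shows that $(\Xi_n-\Xi_n')\mathbf 1_{\mathcal G_n}\to0$ in probability. Hence (24) gives

$$P_e\ge\mathbb E\,\Phi\!\left(\frac{r-\Xi_n'-\lambda S_n}{\sqrt{V_h}}\right)-o(1).$$

Since $\mathbb ES_n=0$ and $\mathbb ES_n^2\le V$, the pairs $(\Xi_n',S_n)$ are tight and every weak limit is feasible in (11). Thus $\liminf P_e\ge\mathcal K_W(r)$.

### B. Achievability

Take a minimizer $(\xi,S)$ in (11). Replace $S$ by its conditional mean on a fine finite partition, shrink it slightly, and subtract a small constant. At an arbitrarily small loss in the objective, $S$ now takes finitely many values, $\mathbb ES<0$ and $\operatorname{Var}S<V$.

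Use two blocks, of lengths $n_1=n-n_2$ and $n_2=\lfloor n^{3/4}\rfloor$. The first has type $P^*+O(1/n)$. After it, the transmitter computes $\Xi_n=n^{-1/2}\sum_{k\le n_1}\xi_k$, which converges in law to $\xi$.

Couple $\Xi_n$ with $(\xi,S)$ so that $\Xi_n-\xi\to0$ in probability. The transmitter draws $S_n$ from the resulting conditional law of $S$ given $\Xi_n$. Thus $S_n$ has the law of $S$, and $(\Xi_n,S_n)\Rightarrow(\xi,S)$.

In the second block, use a type within $O(1/n_2)$ of an optimal input for the cost $\Gamma+S_n\sqrt n/n_2$. That input meets its cost with equality, since $C(\cdot)$ is strictly increasing near $\Gamma$. The total cost is $n\Gamma+\sqrt nS_n+O(1)$, so (2) holds for large $n$.

Let $\hat Q$ be the output type of the first block. Since $\hat Q-Q^*=O_{\mathbb P}(n^{-1/2})$,

$$n_1\hat I_1\ge\sum_{k\le n_1}i(X_k,Y_k)-n_1D(\hat Q\|Q^*)=n_1C+\sqrt n\,\Xi_n+\sum_{k\le n_1}\zeta_k+O_{\mathbb P}(1).$$

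The joint type of the second block is within $O_{\mathbb P}(n_2^{-1/2})$ of its conditional mean. The modulus of continuity of entropy and the differentiability of $C(\cdot)$ give

$$n_2\hat I_2=n_2C\big(\Gamma+S_n\sqrt n/n_2\big)+O_{\mathbb P}(\sqrt{n_2}\log n)=n_2C+\lambda\sqrt nS_n+o_{\mathbb P}(\sqrt n).$$

Lemma 2 bounds the error probability by

$$\mathbb P\big(J\le nC+r\sqrt n+O(\log n)\big)+1/n.$$

By (BE), applied to the first block, the upper limit of this bound is at most the objective in (11) at $(\xi,S)$. Together with the converse, this proves the limit of the error probability and the formula for the SOCR.

### C. Strict improvement

Let $\mathcal K_0$ be the function (11) for constant $Z$. If $V_s=0$, then $\mathcal K_W=\mathcal K_0$, and the two SOCRs agree.

Suppose $V_s>0$, fix $r$, and let $S$ attain $\mathcal K_0(r)$. It is shown in [1, Section IV] that for every real $u$ and every positive variance bound, some two-point variable $T$ with mean $u$ obeys the bound and has $\mathbb E\Phi(T)<\Phi(u)$. Hence $S$ is not constant.

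Choose a bounded function $\phi$ such that $\phi(S)$ has mean zero and is not almost surely zero. Put

$$H(u)=\mathbb E\left[\phi(S)\,\Phi\!\left(\frac{r-u-\lambda S}{\sqrt{V_h}}\right)\right].$$

The derivative of $H$ is a Gaussian convolution of a nonzero finite signed measure, so its Fourier transform is not identically zero. Thus $H$ is bounded, continuous and nonconstant. Since $V_s>0$, we have $\operatorname{Var}H(\xi)>0$.

With $\xi$ independent of $S$, the objective in (11) equals $\mathcal K_0(r)$. For small $\theta>0$, reweight this product law by the density

$$1-\theta\,\phi(S)\big(H(\xi)-\mathbb EH(\xi)\big).$$

Both marginals are preserved, and the objective falls by $\theta\operatorname{Var}H(\xi)$. Therefore $\mathcal K_W(r)<\mathcal K_0(r)$ for every $r$, and the SOCR strictly increases. ∎

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Define a third measure $\mathbb Q$. Draw $Y^n\sim q$ independently of $(\Theta,M)$. Then draw the $\mathbf Z_b$ in order from the conditional laws $\mu_b(\cdot|\mathbf Y_b)$, chosen arbitrarily where they are undefined. Under $\mathbb Q$, decoding succeeds with probability at most $L/|\mathcal M|$.

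Given $(\Theta,M)$, every outcome of positive $\tilde{\mathbb P}$-probability satisfies $\tilde{\mathbb P}=e^{B_n}\mathbb Q=e^{A_n}\mathbb P$. Hence

$$\tilde{\mathbb P}(\text{success},\ B_n\le\beta)\le Le^\beta/|\mathcal M|,\qquad\tilde{\mathbb P}(\text{error},\ A_n\le\alpha)\le e^\alpha\,\mathbb P(\text{error}).$$

The two left sides sum to at least $\tilde{\mathbb P}(A_n\le\alpha,B_n\le\beta)$. ∎

*Proof of Lemma 2.* For each message $m$, block $k$ and $n_k$-type $P$, draw an independent word $\mathbf x(m,k,P)$ uniformly from the type class. When the controller selects $P$ in block $k$, send $\mathbf x(M,k,P)$. This reproduces the controller's law. The decoder lists the $L$ messages with the highest scores

$$\Sigma(m)=\sum_kn_k\max_P\hat I(\mathbf x(m,k,P);\mathbf Y_k).$$

The true message has $\Sigma(M)\ge J$.

The words of the other messages are independent of the transmission. For a fixed $\mathbf y$, a uniform word from a type class has any given joint type with $\mathbf y$ with probability at most $(n+1)^{|\mathcal A|}e^{-n_k\hat I}$ [4, Ch. 2]. Sum over the at most $(n+1)^{|\mathcal A||\mathcal B|}$ joint types and multiply over blocks. For $m\ne M$, this gives

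$$\mathbb E\big[e^{\Sigma(m)}\mid M,X^n,Y^n,Z^n\big]\le\kappa_n.$$

So each wrong message has $\Sigma(m)\ge J$ with conditional probability at most $\kappa_ne^{-J}$, independently of the others. An error requires $L$ such messages. A union bound over sets of $L$ messages completes the proof. ∎

## Appendix B: Proof of Lemma 3

For any $P$ and any $U\in\mathcal U$,

$$I(P,U_Y)=\mathbb E_{P\times U}[i]+D(U_Y\|W_Y|P)-D(PU_Y\|Q^*). \tag{25}$$

*Lower bound.* Take $P\in\Pi^*$ with $h(P)=V_h$. Since $PW_Y=Q^*$, data processing in (25) gives $I(P,U_Y)\ge\mathbb E_{P\times U}[i]$. Minimizing over each conditional law $U(\cdot|x,z)$ by the Gibbs variational formula yields

$$G_h(\rho,P)\ge-\sum_{x,z}P(x)W_Z(z|x)\log\mathbb E\big[e^{-\rho i(x,Y)}\mid x,z\big]=\rho C-\tfrac12\rho^2V_h+O(\rho^3).$$

If $V_h=0$, then $i(x,Y)$ is constant given each pair $(x,z)$ of positive probability. The middle expression is then exactly $\rho C$, which matches the upper bound (5).

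*Upper bound.* Let $P_\rho$ attain $E_h(\rho)$. By (5) and the lower bound, $I(P_\rho,W_Y)\to C$ as $\rho\downarrow0$. Every limit point of $P_\rho$ therefore lies in $\Pi^*$. In particular, $P_\rho W_Y\to Q^*$ and $\liminf h(P_\rho)\ge V_h$.

Choose $U\in\mathcal U_h$ with $U(y|x,z)\propto W(y|x,z)e^{-\rho i(x,y)}$. Then $U-W=O(\rho)$, and

$$D(U\|W|P_\rho)=\tfrac12\rho^2h(P_\rho)+O(\rho^3),$$

$$\mathbb E_{P_\rho\times U}[i]-\mathbb E_{P_\rho\times W}[i]=-\rho h(P_\rho)+O(\rho^2).$$

The gradient of $D(\cdot\|Q^*)$ along the simplex is continuous near $Q^*$ and vanishes there. So

$$D(P_\rho U_Y\|Q^*)-D(P_\rho W_Y\|Q^*)=o(\rho).$$

Also $D(U_Y\|W_Y|P_\rho)=O(\rho^2)$. Applying (25) to both $U$ and $W$ gives

$$I(P_\rho,U_Y)=I(P_\rho,W_Y)-\rho h(P_\rho)+o(\rho).$$

Hence $E_h(\rho)\le\rho C-\frac12\rho^2h(P_\rho)+o(\rho^2)\le\rho C-\frac12\rho^2V_h+o(\rho^2)$. ∎
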